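# One-Pass Coresets for $(k,h)$-Segmentation with Any Number of Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

A wearable camera or a GPS receiver keeps returning to the same few places. The number $k$ of segments in its stream grows with time, while the number $h$ of distinct scenes stays small. Existing coresets for segmentation have size at least linear in $k$. We remove this dependence for piecewise-constant least-squares segmentation with $h$ recurring values.

For $n$ points in $\{0,\dots,\Delta\}^d$, we give a randomized one-pass algorithm that stores $d\,(h\log(nd\Delta)/\varepsilon)^{O(1/\varepsilon)}$ words. With high probability, for every $k$ and every set of $h$ centers, it approximates within $1\pm\varepsilon$ the best cost attainable with these centers and at most $k$ segments. The budget $k$ is not relaxed. The exponent of $h$ is optimal up to a constant factor: for $h\ge\varepsilon^{-2}$ and long signals in dimension $h$, even approximating the optimal cost in one pass takes $h^{\Omega(1/\varepsilon)}$ bits. If $(1+\varepsilon)k+3$ segments are tolerated, memory polynomial in $h$, $1/\varepsilon$ and $\log(nd\Delta)$, and linear in $d$, suffices.

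## 1 Introduction

Long sensor streams are repetitive. A year of wearable video contains a great many scene changes among a small number of rooms, and a market alternates among a few regimes. A useful model of such a stream has many segments and few distinct values.

A *coreset* is a small summary from which the cost of every candidate model can be estimated. Rosman, Volkov, Feldman, Fisher and Rus [16] constructed a coreset of size $O(k\log n/\varepsilon^2)$ for fitting a signal by $k$ segments. Their motivation was streams of practically unbounded length. However, if the scene changes at a steady rate, then $k$ is proportional to $n$ and this bound gives no compression. We ask whether the memory can depend on the number of distinct scenes instead.

### 1.1 Main Contribution

The paper has three results.

(i) A one-pass coreset whose size depends on the number $h$ of scenes and, for fixed $\varepsilon$, only polylogarithmically on the length of the stream (Theorem 4). One coreset serves all segment budgets $k$, and respects each of them exactly. We know of no earlier one-pass guarantee of this kind with memory sublinear in $k$.

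(ii) A lower bound showing that the dependence $h^{\Theta(1/\varepsilon)}$ is the right one in high dimension (Theorem 5).

(iii) A summary of polynomial size when the budget is slightly relaxed (Theorem 6). Thus the exponential dependence on $1/\varepsilon$ is the price of counting segments exactly.

### 1.2 Problem Statement

We assume that (a) the input is a signal $P=(p_1,\dots,p_n)$ with $p_t\in\{0,\dots,\Delta\}^d$, arriving in time order; (b) upper bounds on $n$ and $\Delta$ are known; and (c) each segment is fitted by a constant vector. For a failure probability $\delta\in(0,1/2]$, put $\ell=\lceil\log_2(nd\Delta/\delta)\rceil$. A word has $O(\ell)$ bits.

**Definition 1** ($(k,h)$-segment mean). Let $C\subset\mathbb R^d$ be a nonempty set of at most $h$ *centers*. A *solution* $f$ partitions $[n]$ into intervals, called *segments*, and gives each a value in $C$. A boundary between consecutive segments is a *cut*. For a set $I$ of times, let
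$$\mathrm{cost}_I(f)=\sum_{t\in I}\|p_t-f(t)\|^2 .$$
We write $\mathrm{cost}(P,C,k)$ for the minimum of $\mathrm{cost}_{[n]}(f)$ over solutions with at most $k$ segments. A set $C$ minimizing it is a *$(k,h)$-segment mean*.

For $h=k$ this is $k$-segmentation with horizontal segments. For $k=n$ it is $h$-means clustering.

**Definition 2** ($(h,\varepsilon)$-coreset). A data structure $D$ with a function $\mathrm{cost}'$ is an *$(h,\varepsilon)$-coreset* for $P$ if, for every $k\ge1$ and every set $C$ of at most $h$ centers,
$$(1-\varepsilon)\,\mathrm{cost}(P,C,k)\le \mathrm{cost}'(D,C,k)\le(1+\varepsilon)\,\mathrm{cost}(P,C,k).$$

A query specifies the centers and the budget, and the cuts are optimized. This is unavoidable. A summary that also accepts the cuts as part of the query, as in [16], identifies every binary signal of length $k$, and so has $\Omega(k)$ bits.

### 1.3 Related Work

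**$k$-segment mean.** Dynamic programming solves $k$-segmentation exactly [5]. Faster approximation schemes and streaming algorithms appear in [12, 17], and coresets in [10, 16]. All use memory at least linear in $k$. The greedy partition of [16] is the first step of our construction.

**Recurring scenes.** Gionis and Mannila [11] introduced $(k,h)$-segmentation, proved it NP-hard, and gave offline constant-factor approximations. Feldman, Sung and Rus [10] treated recurring GPS routes through a $k$-segment coreset. Jump models [6] replace the budget by a penalty per cut.

**Clustering coresets.** For $h$-means, coresets of size polynomial in $h$ and $1/\varepsilon$ are known [3, 9]. They discard the order of the points. The time-series coresets of [13] cluster whole series, rather than the times within one series.

**Techniques.** We use shifting [2], online facility location [7, 15], uniform sampling within groups [8], the perceptron covering argument [18], and symmetrization with a margin [4]. Theorem 6 also uses importance sampling [9] and the swapping of two optimal paths [1]. The new ingredients are a decomposition of the stream that preserves an exact budget (Lemma 10), and a replacement of its parts that preserves every allocation of that budget (Lemma 14).

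Section 2 presents the coreset, Section 3 discusses the cost of an exact budget, and Section 4 concludes. Complete proofs are in the supplementary material.

## 2 A Coreset for the $(k,h)$-Segment Mean

Cutting the stream into independent blocks wastes segments, and a single wasted segment can raise the cost by an unbounded factor. Two observations overcome this.

i) The stream contains *landmarks*, which can be found online. At a suitable scale, an optimal solution can move one of its own cuts to a landmark cheaply. There are exceptional landmarks, but their number is proportional to the number of cuts that the solution can cheaply give up.

ii) A block spanning $O(1/\varepsilon)$ landmarks resembles a word of length $O(1/\varepsilon)$ over $O(h\ell)$ letters. Blocks with the same word, and similar lengths and noise, can be replaced by copies of a small sample.

### 2.1 Computing the Coreset

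Put $q=\lceil c_0/\varepsilon\rceil$ and $\eta=1/q$, where $c_0$ is a sufficiently large absolute constant. For an interval $I$, let $\mu(I)$ be its mean and let $\mathrm{var}(I)=\sum_{t\in I}\|p_t-\mu(I)\|^2$. We store an interval by its length, the sum of its points, and the sum of their squared norms.

The procedure $\mathrm{Greedy}(\sigma)$ is the balanced partition of [16]. It scans the points and closes the current interval whenever adding the next point would make its variance exceed $\sigma$.

---

**Algorithm 1:** BLOCKS$(P,\lambda,a)$

**Input:** A scale $\lambda\ge 0$ and a shift $a\in\{0,\dots,q-1\}$.
**Output:** A partition $\mathcal B$ of $[n]$ into blocks.

1. Run $\mathrm{Greedy}(\lambda)$ to get *cells* $Q_1,\dots,Q_N$. For $i<N$, the *window* $W_i$ is $Q_i$ together with the next time. Put $W_N=Q_N$.
2. In each cell, run $\mathrm{Greedy}(\sigma)$ for the least $\sigma\in\{\frac14,\frac12,1,2,\dots\}$ that gives at most $4q^2+2$ intervals. These intervals are the *atoms*. A partition is *aligned* if its cuts are atom boundaries.
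3. For $i<N$, find the aligned partition of $W_i$ into two or three intervals with least total variance. Among its cuts, the *landmark* $b_i$ is the one that gives the cheaper split of $W_i$ into two intervals.
4. Cut $[n]$ at the landmarks $b_i$ with $i\equiv a\pmod q$. The resulting intervals are the *blocks*.
5. Take the best aligned partition of each cell into at most three intervals, and refine it at block boundaries. The resulting intervals are the *pieces*.

---

A block meets at most $q+1$ cells. It therefore has at most $T=3(q+1)$ pieces and at most $L=(q+1)(4q^2+2)$ atoms. We store a block by its atoms.

Put $R=h(\ell+1)$ and $s=(h\ell q)^{c_2q}$, where $c_2$ is a sufficiently large constant integer.

---

**Algorithm 2:** SUMMARIZE$(\mathcal B,G)$

**Input:** The stream of blocks and a guess $G\ge0$.
**Output:** A multiset $\widehat{\mathcal B}$ of blocks and a number $u$, unless the run aborts.

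1. Maintain a set of *letters* in $\mathbb R^d$. For each piece $I$, let $\rho$ be the distance from $\mu(I)$ to the nearest letter ($\infty$ if there is none). Make $\mu(I)$ a letter with probability $\min\{1,R|I|\rho^2/G\}$; if $G=0$, do so exactly when $\rho>0$. Assign $I$ its nearest letter. Abort if there are more than $52R$ letters.
2. The *skeleton* $g_B$ of a block $B$ takes on each piece the value of its letter. The *noise* $u_B$ is $\mathrm{cost}_B(g_B)$, rounded up to a power of two if it is positive.
3. The *type* of $B$ consists of $u_B$ and the sequence of pairs (letter of $I$, $\lfloor\log_{1+\eta}|I|\rfloor$) over its pieces $I$.
4. For each type $\tau$, keep its number $n_\tau$ of blocks, its first $q^2s$ blocks, and $s$ independent uniform samples of its blocks.
5. If $n_\tau\le q^2s$, put all blocks of type $\tau$ in $\widehat{\mathcal B}$. Otherwise put in $\lfloor n_\tau/s\rfloor$ or $\lceil n_\tau/s\rceil$ copies of each sample, $n_\tau$ in total. Return $\widehat{\mathcal B}$ and $u=\sum_{B\in\mathcal B}u_B$.

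---

A *run* is Algorithm 1 followed by Algorithm 2. We perform $\Theta(\ell+\log q)$ independent runs for every combination of

- a power of two $\lambda\in[\frac14,2nd\Delta^2]$,
- a shift $a$, and
- a guess $G$ that is $0$ or a power of two in $[n^{-4}/2,\,2nd\Delta^2]$.

The coreset $D$ consists of the outputs of the runs that do not abort. Copies are stored as multiplicities.

**Definition 3** ($\mathrm{cost}'$). For a block $B$, let $F_B(C,j)$ be the least cost on $B$ of an aligned solution with at most $j$ segments. For a multiset $\mathcal B$ of blocks, let
$$\Psi(\mathcal B,C,k)=\min\Big\{\sum_{B\in\mathcal B}F_B(C,j_B)\ :\ j_B\ge1,\ \sum_{B\in\mathcal B}j_B\le k\Big\},$$
where each copy has its own integer $j_B$, and an empty minimum is $\infty$. With $c_1$ the absolute constant of Lemma 14, define
$$\mathrm{cost}'(D,C,k)=\min_{(\widehat{\mathcal B},u)\in D}\ \Psi(\widehat{\mathcal B},C,k)+c_1\eta u .$$

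The stored atoms determine $F_B$, because $\mathrm{cost}_I(c)=\mathrm{var}(I)+|I|\,\|\mu(I)-c\|^2$.

**Theorem 4.** *Let $P$ be a signal of $n$ points in $\{0,\dots,\Delta\}^d$, let $h\ge1$, and let $\varepsilon\in(0,1/2)$. With probability at least $1-\delta$, $D$ is an $(h,\varepsilon)$-coreset for $P$. It is computed in one pass using*
$$d\cdot(h\ell/\varepsilon)^{O(1/\varepsilon)}$$
*words. Given $C$ and $k$, a $(1\pm\varepsilon)$-approximation of $\mathrm{cost}(P,C,k)$ can be computed from $D$ with a number of arithmetic operations polynomial in this bound.*

*Proof outline.* The value $\Psi(\mathcal B,C,k)$ is never below the true cost. By Lemma 10, it is within a factor $1+O(\eta)$ of the true cost for some scale and shift. By Lemma 11, one of the corresponding runs has noise at most a constant times the true cost. By Lemma 14, replacing $\mathcal B$ by $\widehat{\mathcal B}$ changes $\Psi$ by $O(\eta)(\Psi+u)$. The full proof is in Section F. $\square$

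In particular, centers that minimize $\mathrm{cost}'(D,\cdot,k)$ are a $\frac{1+\varepsilon}{1-\varepsilon}$-approximate $(k,h)$-segment mean, and $k$ may be chosen after the pass. We do not claim that this minimization is fast. Given the centers, the cuts can be found by dynamic programming on the original signal.

### 2.2 Parallel and Streaming Implementation

Inside the current cell we run all $O(\ell)$ thresholds $\sigma$ together, and drop those that produce too many intervals. When the cell closes, its atoms and the new point determine its landmark and pieces. A finished block is passed to Algorithm 2, whose samples are maintained by reservoir sampling.

The runs can be executed on separate machines. Alternatively, the stream can be split into $M$ consecutive parts, each with its own coreset. For $k\ge M$, the best division of the budget among the parts then gives a value between $(1-\varepsilon)\mathrm{cost}(P,C,k)$ and $(1+\varepsilon)\mathrm{cost}(P,C,k-M+1)$.

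## 3 The Price of an Exact Budget

Both $h$-means and $h$-segmentation have coresets of size polynomial in $h$ and $1/\varepsilon$, up to logarithmic factors. Their common generalization does not.

**Theorem 5.** *Let $\varepsilon\le1/20$, $h\ge\varepsilon^{-2}$, $d\ge h$, $\Delta\ge\varepsilon^{-2}$ and $n\ge h^{1/\varepsilon}$. On signals of length at most $n$, each of the following needs $\Omega(h^{1/(40\varepsilon)})$ bits, for a suitable $k$ known in advance:*

1. *a summary from which $\mathrm{cost}(P,C,k)$ can be approximated within $1\pm\varepsilon$, with probability $2/3$ for each $C$;*
2. *a one-pass algorithm that approximates $\min_C\mathrm{cost}(P,C,k)$ within $1\pm\varepsilon$ with probability $2/3$.*

At the smallest values of $d$, $\Delta$ and $n$ allowed here, Theorems 4 and 5 determine the space complexity as $h^{\Theta(1/\varepsilon)}$ bits. A little slack changes the answer.

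**Theorem 6.** *Under the assumptions of Theorem 4, one pass and $d\cdot\mathrm{poly}(h,\ell,1/\varepsilon)$ words suffice to build a summary with the following property. With probability at least $1-\delta$, for all $C$ and $k$ it returns a number $E$ such that*
$$(1-\varepsilon)\,\mathrm{cost}\big(P,C,\lceil(1+\varepsilon)k\rceil+2\big)\le E\le\mathrm{cost}(P,C,k).$$

These theorems are proved in Sections B and G.

## 4 Conclusions

For fixed accuracy, the cost of explaining a stream by a few recurring constant scenes can be estimated in memory polylogarithmic in its length, however often the scenes alternate. The results are theoretical, and the constants are large. We leave open whether the factor $\ell^{O(1/\varepsilon)}$ is necessary, whether the lower bound holds in fixed dimension, and whether the construction extends to recurring linear segments.

---

# Supplementary Material

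## A Preliminaries

A cut between times $t$ and $t+1$ is *inside* an interval if the interval contains both times. Adjacent segments may have equal values.

Each cut is inside exactly one window, and each time lies in at most two windows. We have $\mathrm{var}(Q_i)\le\lambda$ for all $i$, and $\mathrm{var}(W_i)>\lambda$ for $i<N$. Since the points are integral, an interval on which $P$ is not constant has variance at least $1/2$.

**Lemma 7.** *Let $J$ be an interval, let $y\in\mathbb R^d$, and let $c$ be the value of $f$ on $J$ that is closest to $y$. For every $\beta\in(0,1]$,*
$$\mathrm{cost}_J(c)\le(1+\beta)\,\mathrm{cost}_J(f)+\tfrac8\beta\,\mathrm{cost}_J(y).$$

*Proof.* For $t\in J$,
$$\|p_t-c\|\le\|p_t-y\|+\|y-f(t)\|\le\|p_t-f(t)\|+2\|p_t-y\|.$$
Square, use $(x+z)^2\le(1+\beta)x^2+(1+1/\beta)z^2$, and sum over $t$. $\square$

To *flatten* $J$, take $y=\mu(J)$ and extend a segment that meets $J$ and has value $c$ over all of $J$. This deletes the cuts inside $J$, keeps all other cuts, and creates cuts only at the ends of $J$. Each created cut replaces a deleted cut on the same side of the chosen segment, so the number of cuts does not grow. If $P$ is constant on $J$, the cost does not grow either.

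## B No Coreset of Polynomial Size

*Proof of Theorem 5.* Put $j=2\lfloor1/(10\varepsilon)\rfloor$, so $4\le j\le\sqrt h/5$. By Bertrand's postulate there is a prime $p$ with $\sqrt h\le p\le(h-2)/j$. Take orthonormal coordinate vectors $e_0,\dots,e_{h-2}$ and put $z=je_0$. Index $pj$ of the vectors $e_1,\dots,e_{h-2}$ by the pairs in $[j]\times\mathbb F_p$.

A polynomial $\phi$ over $\mathbb F_p$ of degree at most $j/2$ defines the word
$$w_\phi=e_{(1,\phi(1))},\dots,e_{(j,\phi(j))}.$$
Distinct words share at most $j/2$ vectors. Form $M=p^{j/2}\ge h^{1/(40\varepsilon)}$ disjoint pairs of words. A string of $M$ bits selects one word $w_i$ from each pair, and defines the signal
$$P=z,w_1,z,w_2,\dots,z,w_M,z$$
of length $n_0=M(j+1)+1$. Put $k_0=n_0-(j-1)$.

For a word $w$ with mean $c$, let $C=\{z,e_1,\dots,e_{h-2},c\}$. The squared distance from $c$ to $e_i$ is $1-1/j$ if $e_i$ is in $w$, and $1+1/j$ otherwise.

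If $w$ was selected, use one segment with value $c$ on $w$, and singletons elsewhere. This gives $\mathrm{cost}(P,C,k_0)\le j-1$.

Suppose $w$ was not selected, and consider a segment of length $r\ge2$. If it contains $z$, it also contains a unit vector, and costs at least $(j^2+1)/2>j-\frac12$. Otherwise it consists of $r$ distinct vectors of another word. It then costs at least $r-\frac12$ with value $c$, and at least $2(r-1)\ge r-\frac12$ with any other value. The numbers $r-1$ sum to at least $j-1$ over all segments. Hence $\mathrm{cost}(P,C,k_0)\ge j-\frac12$.

For part 2, append $K=(200j)^2n_0$ consecutive copies of each point of $C$, starting with $z$, and allow $k_0+h-1$ segments. If $w$ was selected, the optimum is at most $j-1$.

If $w$ was not selected, take any $h$ centers and a solution of cost below $j$. In the run of each point of $C$, the solution uses a center within $\sqrt{j/K}$ of that point. These $h$ centers are distinct. So at least $h-1$ cuts are inside the appended part, and $P$ meets at most $k_0$ segments. Moving the centers to $C$ shows that the cost is at least
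$$\Big(\sqrt{j-\tfrac12}-\sqrt{n_0j/K}\Big)^2\ge j-0.51 .$$

In both parts the two cases differ by a factor at least $1+0.49/j\ge1+2.45\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}$. Thus any one of the $M$ bits can be decoded with probability $2/3$ from the summary, or from the memory after reading $P$. The randomized one-way communication complexity of this task, INDEX, is $\Omega(M)$ [14].

Multiplying all points by $j$ makes their coordinates integers in $[0,j^2]$. The total length is at most $h^{j/2+5}\le h^{1/\varepsilon}$. $\square$

## C Balanced Partition with an Exact Budget

Let $o(I)$ be the least total variance of a partition of $I$ into at most three intervals. Put $o_i=o(Q_i)$, so $o_i\le\lambda$.

**Lemma 8.** *Every atom of $Q_i$ has variance at most $\eta^2o_i$. For $I\in\{Q_i,W_i\}$, some aligned partition of $I$ into at most three intervals has total variance at most $3\,o(I)$.*

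*Proof.* If the chosen threshold is $\sigma=1/4$, the atoms have variance zero. Otherwise $\mathrm{Greedy}(\sigma/2)$ produces more than $4q^2+2$ intervals in $Q_i$, and hence at least $4q^2+2$ windows of its own with variance above $\sigma/2$. A function with two cuts is constant on at least $4q^2$ of these windows. Therefore $2o_i\ge4q^2\sigma/2$, that is, $\sigma\le\eta^2o_i$.

For the second claim, take an optimal function with at most three segments on $I$, and flatten the at most two atoms that have a cut inside. By Lemma 7 with $\beta=1$, the cost becomes at most $2o(I)+16\eta^2o_i\le3o(I)$. $\square$

**Lemma 9** (Landmarks). *Let $i<N$. Suppose $f$ has at most two cuts inside $W_i$, and $e=\mathrm{cost}_{W_i}(f)\le\lambda/210$. Then $f$ can be changed inside $W_i$ so that $b_i$ is a cut, the number of cuts does not grow, all new cuts are atom boundaries, and the cost grows by at most $210e$.*

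*Proof.* Consider an aligned partition of $W_i$ into intervals $I_1,\dots,I_r$ with total variance $v$. Choose $t_j\in I_j$ minimizing $\|f(t_j)-\mu(I_j)\|$, and let $f^\circ$ equal $f(t_j)$ on $I_j$. By Lemma 7, $\mathrm{cost}_{W_i}(f^\circ)\le2e+8v$. There are two cases.

(a) If $f$ has at least $r-1$ cuts inside $[t_1,t_r]$, replace $f$ by $f^\circ$ on this interval. The values at $t_1$ and $t_r$ are unchanged. So this installs all $r-1$ cuts of the partition without increasing the number of cuts, and the cost grows by at most $2e+8v$.

(b) Otherwise some $[t_j,t_{j+1}]$ has no cut inside, and $f^\circ$ is constant on $I_j\cup I_{j+1}$. Deleting the cut between these two intervals leaves a partition with total variance at most $2e+8v$.

Apply this to the partition in Step 3 of Algorithm 1. Since $o(W_i)\le e$, Lemma 8 gives $v\le3e$. If $r=3$ and (a) holds, we are done. If $r=3$ and (b) holds, or if $r=2$, then the split at $b_i$ has total variance at most $26e$.

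Apply the argument to this split. Case (b) would give $\mathrm{var}(W_i)\le210e\le\lambda$, which is false. So (a) holds. $\square$

**Lemma 10** (Decomposition). *Fix $C$ and $k$, and let $U=\mathrm{cost}(P,C,k)$. For some power of two $\lambda\in[\frac14,2nd\Delta^2]$ and some shift $a$,*
$$\Psi(\mathcal B,C,k)\le(1+O(\eta))\,U\qquad\text{and}\qquad\sum_io_i\le2U .$$

*Proof.* Let $f$ be an optimal solution. After flattening the maximal constant runs of $P$, we may assume that no cut is inside a run. At scale $\lambda$, let $z_i$ be the number of cuts of $f$ inside $W_i$, and put
$$X_\lambda=\sum_i\max\{z_i-2,0\}.$$
At scale $1/4$ the cells are the runs, so $X_{1/4}=0$.

**Choice of scale.** Let $\lambda\ge1/4$ be the least power of two that satisfies one of the conditions

- (A) $\lambda>1000U$ or $\lambda\ge nd\Delta^2$;
- (B) $X_{2\lambda}>U/(2\lambda)$.

Either $\lambda=1/4$ or (B) fails at $\lambda/2$. In both cases $X_\lambda\le U/\lambda$.

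From now on $z_i$ and $o_i$ refer to this scale. If $z_i\le2$, then $o_i\le\mathrm{cost}_{Q_i}(f)$. If $z_i\ge3$, then $o_i\le\lambda$ and $z_i\le3(z_i-2)$. Hence
$$\sum_io_i\le2U,\qquad\sum_iz_io_i\le5U.\tag{1}$$

**Step 1: releasing cuts.** If (A) holds, put $r=0$ and do nothing. Otherwise put $r=\lfloor3000\eta U/\lambda\rfloor$.

A window at scale $2\lambda$ with $z\ge3$ cuts inside has $z-1$ whole segments in its cell. These form at least $(z-2)/2$ disjoint pairs of adjacent segments. By (B), we obtain more than $U/(4\lambda)$ disjoint pairs, and the union of each pair has variance at most $2\lambda$.

The $r$ pairs on which $f$ is cheapest are at most a $12000\eta$ fraction of all pairs, so they carry cost at most $12000\eta U$. Flatten their unions. This removes $r$ cuts and creates none. By Lemma 7 with $\beta=1$, the cost grows by at most $12000\eta U+16\lambda r=O(\eta)U$. Call the result $f'$. For small $\eta$, its cost is at most $2U$.

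**Step 2: installing landmarks.** Call $i<N$ *bad* if $f'$ violates the hypotheses of Lemma 9 on $W_i$. The costs of $f'$ on the windows sum to at most $4U$. So the number of bad indices is at most
$$X_\lambda+840U/\lambda\le841U/\lambda .$$
Under (A) there are none, since either this bound is below $1$ or $N=1$.

By Markov's inequality over the $q$ shifts, there is a shift $a$ whose indices $i\equiv a\pmod q$ include at most a $3\eta$ fraction of the bad indices, and whose windows have total cost at most $12\eta U$. This shift has at most $r$ bad indices.

At each of its bad indices, add a cut at $b_i$ without changing any value. At each of its other indices, apply Lemma 9. The selected windows are disjoint, so these changes do not interact. The result has at most $k$ segments, contains all selected landmarks, and costs at most $(1+O(\eta))U$.

**Step 3: aligning.** Every cut that is still inside an atom is an original cut of $f$. So at most $z_i$ atoms of $Q_i$ have a cut inside. Flatten them. By Lemma 7 with $\beta=\eta$, Lemma 8 and (1), the cost grows by at most a factor $1+\eta$ and an additive term
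$$\frac8\eta\sum_iz_i\eta^2o_i\le40\eta U.$$
The final solution is aligned, has at most $k$ segments, and has a cut at every block boundary. Its cost is therefore an upper bound on $\Psi(\mathcal B,C,k)$. $\square$

## D Letters and Types

The next proof is the usual analysis of online facility location [7, 15].

**Lemma 11.** *With probability at least $1-\delta/2$, for every pair $(\lambda,a)$ there is a run that does not abort and satisfies, for all $C$,*
$$u=O\Big(\sum_io_i+\mathrm{cost}(P,C,n)\Big).$$

*Proof.* Let $v$ be the total variance of the pieces. By Lemma 8, $v\le3\sum_io_i$. Let $\kappa$ be the optimal $h$-means cost of the piece means, weighted by the piece lengths. By the triangle inequality, $\kappa\le2v+2\,\mathrm{cost}(P,C,n)$ for every $C$.

If $\kappa=0$, the guess $G=0$ creates at most $h$ letters and gives $u\le2v$. Otherwise $n^{-4}/2\le\kappa\le nd\Delta^2$, because distinct means are at least $n^{-2}$ apart. So some guess satisfies $\kappa\le G\le2\kappa$.

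Group the piece means by their optimal center, and by their squared distance $x$ to it. Use the ranges $[0,G/n]$ and $(2^{j-1}G/n,\,2^jG/n]$ for $1\le j\le\ell$. There are at most $R$ groups.

A piece $I$ that does not become a letter pays $|I|\rho^2$. Within a group, the expected payment before the first member becomes a letter is at most $G/R$. Every later member has $\rho^2\le8x+4G/n$. So the values $|I|\rho^2$ of the later members of all groups sum to at most $12G$.

Thus the expected total payment is at most $13G$, and the expected number of letters is at most $13R$. With probability at least $1/2$, neither exceeds four times its bound. In that case the run survives and $u\le2(v+52G)$. Independent repetition and a union bound over the $O(\ell q)$ pairs complete the proof. $\square$

A positive noise lies in $[n^{-2},2nd\Delta^2]$, and so takes $O(\ell)$ values. A piece has $O(h\ell)$ possible letters and $O(q\ell)$ possible length classes. Hence a run has $(h\ell q)^{O(q)}$ types.

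**Lemma 12.** *Let $B$ and $B'$ have the same type, with noise $\bar u$. For all $C$ and $j$,*
$$F_{B'}(C,j)\le(1+3\eta)F_B(C,j)+18\bar u/\eta,\tag{2}$$
$$F_B(C,T)\le2F_B(C,j)+8\bar u.\tag{3}$$

*Proof.* Let $f$ attain $F_B(C,j)$. On each piece of $B$, choose the value of $f$ closest to the letter of that piece. The resulting solution has at most $T$ segments, and Lemma 7 gives (3).

The chosen values form a subsequence of the values of $f$, so they also need at most $j$ segments. Their $\ell_2$ distance from $g_B$ is at most that of $f$, which is at most $\sqrt{F_B(C,j)}+\sqrt{\bar u}$. Use the same values on the pieces of $B'$. Corresponding lengths agree within a factor $1+\eta$, so
$$\sqrt{F_{B'}(C,j)}\le\sqrt{1+\eta}\,\Big(\sqrt{F_B(C,j)}+\sqrt{\bar u}\Big)+\sqrt{\bar u}.$$
Squaring gives (2). $\square$

## E Sampling the Blocks

Inequality (2) is too weak to apply to every block. We will need it for only an $O(\eta^2)$ fraction of each type. The following covering bound, based on the argument of [18], keeps the sample size independent of $d$. We regard $C$ as an $h$-tuple, with repetitions allowed.

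**Lemma 13.** *Let $0<\alpha\le1/8$. Let $X$ be a finite list of points, each with numbers $0<l_x<m_x\le Kl_x$. The $h$-tuples of centers can be divided into $\exp(O(h\alpha^{-2}\log(2|X|K)))$ classes such that, for $C,C'$ in one class, $x\in X$ and $i\le h$,*
$$\|x-c_i\|^2\le m_x\ \Longrightarrow\ \|x-c_i'\|^2\le(1+19\alpha)\|x-c_i\|^2+2l_x .$$

*Proof.* It suffices to classify a single center $c$. Let $x_0$ be its nearest point in $X$. Write $c=x_0+ry$ with $r\ge0$ and $\|y\|=1$. For $x\ne x_0$, let $v_x$ be the unit vector in the direction of $x-x_0$.

Start with $z=0$. While some $x$ has $|\langle y-z,v_x\rangle|>\alpha$, add $\pm\alpha v_x$ to $z$, with the sign of that inner product. Each step decreases $\|y-z\|^2$ by more than $\alpha^2$. So there are at most $|X|(2|X|+1)^{1/\alpha^2}$ possible pairs $(x_0,z)$.

Put $D_x(r)=\|x-x_0\|^2-2r\langle z,x-x_0\rangle+r^2$. Since $r\le\|x-c\|$ and $\|x-x_0\|\le2\|x-c\|$,
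$$\big|D_x(r)-\|x-c\|^2\big|\le2\alpha r\|x-x_0\|\le4\alpha\|x-c\|^2 .$$

For each $x$, take the thresholds $\theta=l_x(1+\alpha)^j$, $j\ge0$, up to the first one above $2m_x$. The class of $c$ records $(x_0,z)$ and which of the inequalities $D_x(r)\le\theta$ hold. Each inequality holds on an interval of values of $r$. So a pair $(x_0,z)$ gives $O(|X|\alpha^{-1}\log(2K))$ classes.

Suppose $\|x-c\|^2\le m_x$, and let $\theta$ be the least threshold with $D_x(r)\le\theta$. Every $c'$ in the class of $c$ satisfies
$$(1-4\alpha)\|x-c'\|^2\le\theta\le\max\{l_x,\ (1+\alpha)(1+4\alpha)\|x-c\|^2\}.$$
The claim follows because $\alpha\le1/8$. $\square$

**Lemma 14** (Replacement). *There is an absolute constant $c_1$ such that, with probability at least $1-\delta/2$, the following holds for every surviving run and all $C,k$. Each of $\Psi(\mathcal B,C,k)$ and $\Psi(\widehat{\mathcal B},C,k)$ is at most $1+c_1\eta$ times the other, plus $c_1\eta u$.*

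*Proof.* Condition on the letters, so that the types are fixed. For each $C$ we construct a type-preserving bijection between $\mathcal B$ and $\widehat{\mathcal B}$. For a type that is stored in full, use the identity. For a type with noise zero, use any bijection and apply (2). Now fix a type $\tau$ with noise $\bar u>0$ and $n_\tau>q^2s$.

**Profiles.** Put $V=\lceil\log_{1+\eta}q^2\rceil$. The *profile* of $B$ under $C$ is the vector with entries
$$\pi_j=\min\big\{V,\ \lfloor\log_{1+\eta}(1+F_B(C,j)/\bar u)\rfloor\big\},\qquad j=1,\dots,L .$$
Larger values of $j$ do not change $F_B$. A profile is non-increasing, and (3) gives $\pi_T-\pi_L=O(q)$. It is thus determined by its first $T$ entries and the positions of $O(q)$ unit drops. All profiles therefore lie in a fixed set of size
$$\Pi\le(V+1)^T(L+1)^{O(q)}=q^{O(q)}.$$

Given any $2s$ blocks of type $\tau$, apply Lemma 13 to their atom means, with $\alpha=\eta$. For an atom of length $w$, take $l_x=\eta\bar u/(Lw)$ and $m_x=(1+\eta)^V\bar u/w$. The number $\mathcal N$ of classes satisfies $\log\mathcal N=O(hq^2\log(sq))$.

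Let $C,C'$ be in one class, and suppose $\pi_j<V$ under $C$. Then each atom is within squared distance $m_x$ of its center in an optimal solution for $F_B(C,j)$. Using the corresponding centers of $C'$ gives
$$F_B(C',j)\le(1+19\eta)F_B(C,j)+2\eta\bar u .$$
So $\pi_j$ grows by at most $19$, and this also holds trivially if $\pi_j=V$. By symmetry, within a class the profile of each of the $2s$ blocks varies by at most $19$ in every entry.

**The sample represents all profiles.** For a set $A$ of profiles, let $A^r$ be its $r$-neighborhood in the maximum norm. We claim that, with high probability, for all $C$ and $A$,
$$\Pr_{B\text{ of type }\tau}[\pi\in A]\le\Pr_{B\text{ in the sample}}[\pi\in A^{38}]+\eta^2.\tag{4}$$

Suppose $(C,A)$ violates (4), and draw a second independent sample of size $s$. With probability at least $1/2$, its frequency of $A$ is at least the left side of (4) minus $\eta^2/2$. Replace $C$ by a fixed representative of its class for the $2s$ sampled blocks. Under the representative, the frequency of $A^{19}$ in the second sample exceeds that in the first by at least $\eta^2/2$.

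Condition on the $s$ unordered pairs formed by corresponding draws of the two samples. For a fixed representative and a fixed $A$, Hoeffding's inequality bounds the probability of such a gap by $e^{-\eta^4s/8}$. Hence (4) fails with probability at most
$$2\cdot2^\Pi\,\mathcal N\,e^{-\eta^4s/8}.$$
For $s=(h\ell q)^{c_2q}$, the sum of these bounds over all types and runs is at most $\delta/2$.

**Matching.** Assume (4) and fix $C$. Join an original block to a copy if their profiles differ by at most $38$ in every entry. Each sample has at least $n_\tau/s-1$ copies. By (4), every set $S$ of originals has at least $|S|-\eta^2n_\tau-s\ge|S|-2\eta^2n_\tau$ neighbors. The deficiency form of Hall's theorem gives a matching that misses at most $2\eta^2n_\tau$ originals. Extend it arbitrarily to a bijection.

Let $B,B'$ be a matched pair, in either order, and fix $j$. Write $F=F_B(C,j)$ and $F'=F_{B'}(C,j)$. If the $j$th profile entry of $B'$ is below $V$, then $\bar u+F'\le(1+\eta)^{39}(\bar u+F)$. Otherwise the entry of $B$ is at least $V-38$, so $\bar u=O(\eta^2)F$, and we apply (2). In both cases
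$$F'\le(1+O(\eta))F+O(\eta)\bar u .$$
The remaining pairs satisfy (2), and their additive errors total at most $36\eta\,n_\tau\bar u$.

The bijection does not depend on $j$. It therefore transfers any allocation $(j_B)$, in either direction, with exactly the same total number of segments. Summing over the types proves the lemma. $\square$

## F The $(h,\varepsilon)$-Coreset

*Proof of Theorem 4.* Assume the events of Lemmas 11 and 14. Neither depends on the query. Fix $C$ and $k$, and put $U=\mathrm{cost}(P,C,k)$.

Solutions on the blocks concatenate to a solution on $P$. So every surviving run satisfies
$$U\le\Psi(\mathcal B,C,k)\le(1+c_1\eta)\big(\Psi(\widehat{\mathcal B},C,k)+c_1\eta u\big),$$
and hence $U\le(1+c_1\eta)\,\mathrm{cost}'(D,C,k)$.

Conversely, take $(\lambda,a)$ from Lemma 10, and the run given by Lemma 11. Since $\mathrm{cost}(P,C,n)\le U$, this run has $u=O(U)$. By Lemma 14,
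$$\mathrm{cost}'(D,C,k)\le(1+c_1\eta)\Psi(\mathcal B,C,k)+2c_1\eta u\le(1+O(\eta))U .$$
A sufficiently large $c_0$ gives the required accuracy.

**Memory.** There are $\mathrm{poly}(\ell,q)$ runs. Each has $(h\ell q)^{O(q)}$ types, and stores $O(q^2s)$ blocks per type, of $O(dq^3)$ words each. This dominates the space for the letters and for the unfinished block.

**Query time.** Compute the table $F_B(C,\cdot)$ of each stored block by dynamic programming. For each run, try every table entry $y$ as the largest entry used by an optimal allocation, and discard the entries above $y$. If $y=0$, it remains only to add up the least feasible budgets. Otherwise raise all entries to at least $\eta y/n$, which adds at most $\eta y$ to any allocation.

Combine the tables by $(\min,+)$-convolution, using repeated doubling for multiplicities and a balanced tree for distinct blocks. The depth is $O(\ell)$. After each convolution, round the costs up to powers of $1+\eta/\ell$, and keep the least budget for each rounded cost. Every table then has $\mathrm{poly}(\ell,q)$ entries, and the total loss is a factor $1+O(\eta)$. $\square$

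## G Polynomial Memory with a Relaxed Budget

*Proof of Theorem 6.* For a query $C$, define the penalized cost
$$\Phi(\lambda)=\min_{j\ge1}\ \mathrm{cost}(P,C,j)+\lambda j .$$
We estimate it at $\lambda=0$ and on a geometric grid of ratio $1+\eta$ that covers $[\eta/n,\,q^2nd\Delta^2]$.

**Estimating one penalized cost.** Run Algorithm 1 at scale $\lambda$ with $a=0$. Run Steps 1 and 2 of Algorithm 2, with all guesses and repetitions. At the end we use the surviving run with least $u$. Lemma 11 applies, with its union bound taken over the present grid.

For $i<N$, a solution either has a cut inside $W_i$ or costs more than $\lambda$ there. So $\Phi\ge\lambda N/2$. Put $\Phi_B=\min_j F_B(C,j)+\lambda j$. Take an optimal penalized solution, add the at most $\eta N$ block boundaries, and flatten every atom with a cut inside. Atoms have variance at most $\eta^2\lambda$, so Lemma 7 gives
$$\Phi\le\sum_B\Phi_B\le(1+O(\eta))\Phi .$$

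Let $\omega_B$ be $u_B$ plus $\lambda$ times the number of pieces of $B$, and let $\omega=\sum_B\omega_B$. There are $O(N)$ pieces and $\sum_io_i\le\lambda N$, so Lemma 11 gives $\omega=O(\Phi)$.

Let $n_{B,y}$ be the total length of the pieces of $B$ with letter $y$, and let $n_y=\sum_Bn_{B,y}$. Put
$$H_B=\sum_yn_{B,y}\,\mathrm{dist}^2(y,C),\qquad H=\sum_BH_B .$$
The stored totals $n_y$ determine $H$. Give each piece the center nearest to its letter. The triangle inequality then shows that $\Phi_B\le2H_B+2\omega_B$ and $|\sqrt\Phi-\sqrt H|\le2\sqrt\omega$. So if $H\ge q^2\omega$, the value $H$ is a $(1\pm O(\eta))$-approximation of $\Phi$.

For the other queries we sample. Let $p_B$ be the average of the $A\le52R+1$ distributions $\omega_B/\omega$ and $n_{B,y}/n_y$. Keeping $s'$ weighted reservoirs for each distribution provides $s'$ independent draws from $p$. For these queries,
$$Y_B:=\frac{\Phi_B}{p_B\,\omega}\le Y:=4Aq^2,\qquad \mathbb E\,Y_B=\frac1\omega\sum_B\Phi_B .$$

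Apply Lemma 13 to the atoms of a double sample, with $\alpha=\eta/(200Y)$. For an atom of length $w$ in $B$, take $l_x=\alpha p_B\omega/(Lw)$ and $m_x=Yp_B\omega/w$. Among the queries under consideration, each $Y_B$ varies by at most $\eta/8$ within each of the $\mathcal N$ classes.

The double-sample argument of Lemma 14 now shows that, except with probability $4\mathcal N\exp(-s'\eta^2/(32Y^2))$, the sample mean of $Y_B$ is within $\eta$ of its expectation for all these queries. A sample of size $s'=\mathrm{poly}(h,\ell,q)$ suffices for the whole grid. The resulting error in $\sum_B\Phi_B$ is $\eta\omega=O(\eta)\Phi$. After rescaling, we have estimates
$$(1-\eta')\Phi\le\widehat\Phi\le\Phi,\qquad 0<\eta'=O(\eta).$$

**From penalties to budgets.** Return $E=\max_\lambda\big(\widehat\Phi(\lambda)-\lambda k\big)$, where $\lambda$ ranges over $0$ and the grid. By the definition of $\Phi$, we have $E\le\mathrm{cost}(P,C,k)$.

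Put $x=k/(1-\eta')$ and $k'=\lceil x\rceil+2$. Let $\lambda^*\ge0$ maximize the concave function $\Phi(\lambda)-\lambda x$, and let $Z$ be the maximum. We claim that
$$\mathrm{cost}(P,C,k')\le Z.\tag{5}$$

If $\lambda^*=0$, some solution of cost $\Phi(0)$ has at most $x$ segments, and (5) follows. Otherwise there are solutions $f_1,f_2$, optimal at $\lambda^*$, with $j_1\le x\le j_2$ segments. If $j_2\le k'$, then $f_2$ proves (5).

If $j_2>k'$, follow $f_1$ up to time $t$ and $f_2$ afterwards, with a cut between the two parts. This solution and the opposite splice have total penalized cost at most $2\Phi(\lambda^*)+2\lambda^*$. So each has penalized cost at most $\Phi(\lambda^*)+2\lambda^*$. As $t$ goes from $0$ to $n$, the number of segments goes from $j_2$ to $j_1$ in steps of at most one. When it equals $k'$, the cost is at most $\Phi(\lambda^*)-\lambda^*\lceil x\rceil\le Z$. This proves (5).

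It remains to show that $E\ge(1-O(\eta))\,\mathrm{cost}(P,C,k')$. There are three cases.

- Suppose $\eta/n\le\lambda^*\le q^2nd\Delta^2$. Take a grid point $\lambda=\theta\lambda^*$ with $1-\eta\le\theta\le1$. Concavity gives $\Phi(\lambda)\ge\theta\Phi(\lambda^*)$, so $E\ge\theta(1-\eta')Z$.
- Suppose $\lambda^*<\eta/n$. Then $\Phi(0)\ge Z-\eta$, which suffices if $\mathrm{cost}(P,C,k')\ge1/2$. Otherwise $P$ has at most $k'$ constant runs, and $\mathrm{cost}(P,C,k')=\Phi(0)$.
- Suppose $\lambda^*>q^2nd\Delta^2$. Since $j_2\ge2$, we have $\mathrm{cost}(P,C,1)\ge\lambda^*\ge q^2\,\mathrm{var}([n])$. Lemma 7 with $J=[n]$, $y=\mu([n])$ and $\beta=\eta$ gives $\Phi(0)\ge(1-O(\eta))\,\mathrm{cost}(P,C,1)$.

For sufficiently large $c_0$, we have $k'\le\lceil(1+\varepsilon)k\rceil+2$, and the relative loss is at most $\varepsilon$. $\square$
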